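\documentclass[12pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{{\bf A Short Proof of Double Robustness in\\ Causal Small Area Estimation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
{\bf \large Abstract}
\end{center}

\noindent
A treatment effect in a small area can be estimated by pooling survey respondents from many areas. Ito and Sugasawa (2026) showed that a pooled score identifies this effect when either the outcome model or the pair of treatment and area assignment models is correct. Their proof treats three cases and completes each with an earlier identification argument for small area means. We give a self-contained proof with no cases and no preliminary identification step. Adapting a classical device for augmented inverse probability weighting, we write the score as a survey-weighted individual treatment effect plus one product of conditionally independent factors for each treatment arm. Taking expectations gives the exact bias, and the theorem follows at full strength. The same argument recovers the known weighting formula and shows that treatment assignment may depend on the area.

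\vspace{4mm}
\noindent
{\it Key words and phrases:}
Area ignorability; Causal inference; Double robustness; Potential outcomes; Small area estimation

\section{Introduction}

Policy evaluation often calls for treatment effects in areas where a survey has few respondents. Small area estimation responds to such shortages by drawing on other areas (Rao and Molina, 2015), and its causal versions include both prediction under mixed models (Li et al., 2026) and weighting. Building on the synthetic area weights of Kuriwaki and Yamauchi (2021), Ito and Sugasawa (2026) proposed a score that combines sampling weights with models for the outcome, the treatment and the area. The result they designate as their main one, their Theorem~1, states that this score is doubly robust for the area-specific average treatment effect (ATE).

Existing arguments for results of this kind have two stages: they identify the causal effect with a functional of the observed data, and they compare the mean of the score with that functional. Ito and Sugasawa (2026) carry out the comparison separately for three configurations of correct and incorrect models. Each time, they refer to the proof of Proposition~1 of Kuriwaki and Yamauchi (2021) for the identification. The closest earlier result is due to Robertson et al.\ (2021), whose doubly robust estimator for multicenter trials uses the same score without sampling weights. They too begin with identification, as do Zeng et al.\ (2023) for transported effects. The mixed bias theory of Rotnitzky et al.\ (2021) removes the case distinctions by expressing the bias as a product of errors. It concerns observed-data functionals, however, so the identification must still be supplied.

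In this paper, we replace both stages with one calculation, by comparing the score directly with the unobserved individual treatment effect. The idea comes from the standard treatment of the augmented inverse probability weighted (AIPW) estimator of Robins et al.\ (1994), in which the score is written as a potential outcome plus a product of two residuals (Lunceford and Davidian, 2004; Ding, 2023, Theorem~12.1). That argument concerns a single population. Applied as it stands to the AIPW part of the pooled score, it leaves both the passage between areas and a misspecified area model to be dealt with. Our contribution is the observation that the whole score factors once the treatment and area weights are merged and centered at the indicator of the target area. The proof then consists of one algebraic identity and two conditional expectations, and it uses no result from the papers above.

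Section~\ref{sec:id} introduces the setting and states the theorem. Section~\ref{sec:imp} gives three consequences, and Section~\ref{sec:con} discusses the scope of the argument. The proofs are in the Supplementary Material that follows the references.

\section{Identification of the Area-specific ATE}\label{sec:id}

\subsection{Settings and estimand}

We work in the setting of Ito and Sugasawa (2026) and suppress the index of the individual. Let $A\in\{1,\ldots,J\}$ be the area, $S\in\{0,1\}$ the sampling indicator and $T\in\{0,1\}$ the treatment. The potential outcomes are $Y(1)$ and $Y(0)$, and the realized outcome is $Y=Y(T)$. The covariate vector $X$ is available for the population, whereas $Y$, $T$ and a second covariate vector $Z$ are recorded only when $S=1$. Fix an area $j$ with $p(j)=\Pb(A=j)>0$. The estimand is
$$
\tau_j=\E[Y(1)-Y(0)\mid A=j].
$$

\subsection{Sampled data and assumptions}

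Write $\pi_S(X,a)=\Pb(S=1\mid X,A=a)$ for the sampling probability, and define the indicator and the sampling weight of the target area by
$$
D=\one\{A=j\},\qquad w=\frac{S}{p(j)\,\pi_S(X,j)}.
$$
The weight uses $\pi_S(X,j)$ even for respondents outside area $j$, so it is a function of $(X,S)$ alone. The nuisance functions are
\begin{align*}
&(\text{Outcome regression}) && m_t=\E[Y\mid X,Z,T=t,S=1],\quad t=0,1,\\
&(\text{Propensity score}) && e=\Pb(T=1\mid X,Z,S=1),\\
&(\text{Area assignment probability}) && \pi_A=\Pb(A=j\mid X,Z,S=1).
\end{align*}
The assumptions are those of Ito and Sugasawa (2026).

\begin{itemize}
\item[(A1)] (Sampling ignorability) \ $(Y(1),Y(0),T,Z)\perp S\mid (X,A)$.
\item[(A2)] (Unconfoundedness) \ $(Y(1),Y(0))\perp T\mid (X,Z,S=1)$.
\item[(A3)] (Overlap) \ For some $\epsilon>0$ and every area $j$, the functions $\pi_S(\cdot,j)$, $\pi_A$ and $e$ take values in $(\epsilon,1-\epsilon)$.
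\item[(A4)] (Area ignorability) \ $(Y(1),Y(0),T)\perp A\mid (X,Z,S=1)$.
\end{itemize}

Assumption (A1) links the respondents of an area to its population. Assumptions (A2) and (A4) together imply that, among respondents with the same covariates, treatment and area carry no information about the potential outcomes. Assumption (A3) keeps the denominators away from zero.

\subsection{Doubly robust identification}

Let $\widetilde\eta=(\widetilde m_1,\widetilde m_0,\widetilde e,\widetilde\pi_A)$ be working models, that is, any measurable real functions of $(X,Z)$ with $0<\widetilde e<1$. The score of Ito and Sugasawa (2026, equation~(3)) is
\begin{equation}\label{eqn:score}
\begin{split}
\phi_j(\widetilde\eta)
={}& w\,\widetilde\pi_A\left\{\frac{T(Y-\widetilde m_1)}{\widetilde e}
-\frac{(1-T)(Y-\widetilde m_0)}{1-\widetilde e}
+\widetilde m_1-\widetilde m_0\right\}\\
&+w\,(D-\widetilde\pi_A)(\widetilde m_1-\widetilde m_0).
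\end{split}
\end{equation}
As is implicit in their statement, the expectations defining $\tau_j$, $m_t$ and $\E[\phi_j(\widetilde\eta)]$ are understood to converge absolutely. The theorem needs no other moment condition and no bound on the working models.

Put $e_1=e$ and $e_0=1-e$, and define $\widetilde e_1$ and $\widetilde e_0$ likewise. The weighting error and the regression error in arm $t$ are
$$
b_t=\widetilde\pi_A\frac{e_t}{\widetilde e_t}-\pi_A,
\qquad
r_t=m_t-\widetilde m_t .
$$
The following theorem expresses the bias of the score through these errors. Its last sentence is Theorem~1 of Ito and Sugasawa (2026).

\begin{thm}\label{thm:dr}
Suppose that (A1)--(A4) hold. For any working models,
\begin{equation}\label{eqn:bias}
\E[\phi_j(\widetilde\eta)]=\tau_j+\E[w\,(b_1r_1-b_0r_0)].
\end{equation}
In particular, $\E[\phi_j(\widetilde\eta)]=\tau_j$ whenever $(\widetilde m_1,\widetilde m_0)=(m_1,m_0)$ or $(\widetilde e,\widetilde\pi_A)=(e,\pi_A)$.
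\end{thm}

The reason is that the product structure in \eqref{eqn:bias} is present before any expectation is taken. With the residuals
\begin{equation}\label{eqn:res}
B_t=\widetilde\pi_A\frac{\one\{T=t\}}{\widetilde e_t}-D,
\qquad
R_t=Y(t)-\widetilde m_t,
\end{equation}
the score of each individual satisfies
\begin{equation}\label{eqn:key}
\phi_j(\widetilde\eta)=wD\{Y(1)-Y(0)\}+w\,(B_1R_1-B_0R_0).
\end{equation}
The first term is the summand of Horvitz and Thompson (1952) that one would use if both potential outcomes were observed, and its mean is $\tau_j$. In the second term, once the covariates are fixed, $B_t$ depends only on treatment and area, while $R_t$ depends only on a potential outcome. Among respondents they are therefore conditionally independent, with means $b_t$ and $r_t$. When $w=D=\widetilde\pi_A=1$, identity \eqref{eqn:key} reduces to the classical AIPW decomposition.

\section{Implications for Identification and Estimation}\label{sec:imp}

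\subsection{Weighting and regression formulas}

The identification formulas on which the original proof relies are special cases of Theorem~\ref{thm:dr}.

\begin{cor}\label{cor:id}
Suppose that (A1)--(A4) hold and $\E|Y(t)|<\infty$ for $t=0,1$. Then
$$
\tau_j=\E\left[w\,\pi_A\left\{\frac{TY}{e}-\frac{(1-T)Y}{1-e}\right\}\right]
=\E[wD(m_1-m_0)].
$$
\end{cor}

The first equality is Proposition~1 of Ito and Sugasawa (2026), the causal counterpart of the formula of Kuriwaki and Yamauchi (2021). It thus needs no separate derivation.

\subsection{Area-dependent treatment assignment}

The proof uses only part of the assumptions, which gives the following extension.

\begin{cor}\label{cor:weak}
Theorem~\ref{thm:dr} remains true when (A1)--(A4) are replaced by
\begin{itemize}
\item[(B1)] $(Y(1),Y(0))\perp S\mid(X,A)$;
\item[(B2)] $Y(t)\perp(T,D)\mid(X,Z,S=1)$ for $t=0,1$;
\item[(B3)] $\pi_S(\cdot,j)>0$ and $0<e<1$.
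\end{itemize}
\end{cor}

Assumption (A4) forces respondents with the same covariates to have the same treatment probability in every area. This is restrictive for a treatment such as campaign contact, which is targeted geographically. Condition (B2) allows that probability to vary by area, with $e$ still denoting the pooled propensity score. Robertson et al.\ (2021) allow the same variation in their setting without survey weights.

\subsection{Bias under approximate models}

When no working model is exactly correct, formula \eqref{eqn:bias} still controls the bias. Let $\|f\|=\{\E[wf^2]\}^{1/2}$.

\begin{cor}\label{cor:rate}
In the setting of Theorem~\ref{thm:dr}, suppose that $c\le\widetilde e\le1-c$ for some $c>0$ and that the norms below are finite. Then
$$
\bigl|\E[\phi_j(\widetilde\eta)]-\tau_j\bigr|
\le\frac1c\bigl(\|\widetilde\pi_A-\pi_A\|+\|\widetilde e-e\|\bigr)
\bigl(\|\widetilde m_1-m_1\|+\|\widetilde m_0-m_0\|\bigr).
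$$
\end{cor}

Ito and Sugasawa (2026) handle the corresponding remainder by a Taylor expansion, assuming that each nuisance error is of smaller order than $n^{-1/4}$, where $n$ is the sample size. Corollary~\ref{cor:rate} shows that the bias is $o(n^{-1/2})$ as soon as the displayed product is. This is the usual trade-off between rates under a mixed bias property (Rotnitzky et al., 2021).

\section{Concluding Remarks}\label{sec:con}

We have derived the doubly robust identification theorem for area-specific treatment effects from the single decomposition \eqref{eqn:key}. Sampling ignorability gives the mean of its first term, and unconfoundedness and area ignorability factor the conditional mean of its second.

The efficiency and asymptotic claims of Ito and Sugasawa (2026) are separate results, which we neither use nor reprove. The variance identity in their Theorem~2 needs amending as printed. To see this, take constant covariates, $J=2$, $Y(1)=1$ and $Y(0)=0$, with $S$, $T$ and $A$ independent and uniform. Assumptions (A1)--(A4) hold, and the score at the true nuisance functions is $\phi_j=4SD$. Hence $\E[(\phi_j-\tau_j)^2]=3$, while their formula gives $0$. The last display of their proof of that theorem has $\phi_j-\tau_jwD$ in place of $\phi_j-\tau_j$. This discrepancy does not affect their Theorem~1.

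Like the original theorem, Theorem~\ref{thm:dr} uses the true sampling probability and area share. In applications these are approximated from survey weights and census tables, and it would be useful to include the resulting error in \eqref{eqn:bias}.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}}
\item Ding, P. (2023). {\it A First Course in Causal Inference}. arXiv:2305.18793.

\item Horvitz, D. G. and D. J. Thompson (1952). A generalization of sampling without replacement from a finite universe. {\it Journal of the American Statistical Association} 47, 663--685.

\item Ito, T. and S. Sugasawa (2026). Causal small area estimation with survey-only covariates. arXiv:2605.03285.

\item Kuriwaki, S. and S. Yamauchi (2021). Synthetic area weighting for measuring public opinion in small areas. arXiv:2105.05829.

\item Li, Y., J. Zhang, and J. Jiang (2026). Small area causal inference. arXiv:2611.22339.

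\item Lunceford, J. K. and M. Davidian (2004). Stratification and weighting via the propensity score in estimation of causal treatment effects: a comparative study. {\it Statistics in Medicine} 23, 2937--2960.

\item Rao, J. N. K. and I. Molina (2015). {\it Small Area Estimation} (2nd ed.). Wiley.

\item Robertson, S. E., J. A. Steingrimsson, N. R. Joyce, E. A. Stuart, and I. J. Dahabreh (2021). Center-specific causal inference with multicenter trials: reinterpreting trial evidence in the context of each participating center. arXiv:2104.05905.

\item Robins, J. M., A. Rotnitzky, and L. P. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. {\it Journal of the American Statistical Association} 89, 846--866.

\item Rotnitzky, A., E. Smucler, and J. M. Robins (2021). Characterization of parameters with a mixed bias property. {\it Biometrika} 108, 231--238.

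\item Zeng, Z., E. H. Kennedy, L. M. Bodnar, and A. I. Naimi (2023). Efficient generalization and transportation. arXiv:2302.00092.
\end{list}

\newpage
\begin{center}
{\Large\bf Supplementary Material for ``A Short Proof of Double Robustness in Causal Small Area Estimation''}
\end{center}

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proof of Theorem \ref{thm:dr}}\label{sec:pf}

First, we verify \eqref{eqn:key}. The two terms $\pm w\widetilde\pi_A(\widetilde m_1-\widetilde m_0)$ in \eqref{eqn:score} cancel, and $Y=Y(t)$ when $T=t$. In the notation \eqref{eqn:res}, what remains is $w(\psi_1-\psi_0)$ with
$$
\psi_t=(B_t+D)R_t+D\widetilde m_t=DY(t)+B_tR_t,
$$
which is \eqref{eqn:key}.

Next, we take the mean of its first term. By (A1), $\E[S\mid X,A,Y(1),Y(0)]=\pi_S(X,A)$, which equals $\pi_S(X,j)$ when $D=1$. Thus the nonnegative variable $wD$ has conditional mean $D/p(j)$. The first term is therefore integrable, and
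\begin{equation}\label{eqn:ht}
\E[wD\{Y(1)-Y(0)\}]=\frac{\E[D\{Y(1)-Y(0)\}]}{p(j)}=\tau_j .
\end{equation}

For the second term, condition on $(X,Z,S=1)$, so that $w$ and the working models are constants. By (A4), $A$ is independent of $(Y(t),T)$, and by (A2), $T$ is independent of $Y(t)$. The three variables are then mutually independent, so
\begin{equation}\label{eqn:ind}
Y(t)\perp(T,D)\mid(X,Z,S=1).
\end{equation}
Since $e_t>0$, it follows that $Y(t)$ is distributed as $Y$ given $T=t$, and hence $R_t$ has mean $r_t$. The variable $B_t$ is a function of $(T,D)$, with mean $b_t$ by the definitions of $e_t$ and $\pi_A$. Independence now gives
\begin{equation}\label{eqn:prod}
\E[B_tR_t\mid X,Z,S=1]=b_tr_t .
\end{equation}

The second term of \eqref{eqn:key} is integrable because the score and the first term are, and it vanishes when $S=0$. Averaging it by means of \eqref{eqn:prod} and adding \eqref{eqn:ht} yields \eqref{eqn:bias}. Finally, correct outcome models make $r_1=r_0=0$, and correct treatment and area models make $b_1=b_0=0$. \qed

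\section{Proofs of Corollaries \ref{cor:id}--\ref{cor:rate}}

For Corollary~\ref{cor:id}, apply Theorem~\ref{thm:dr} with $\widetilde\eta=(0,0,e,\pi_A)$ and with $\widetilde\eta=(m_1,m_0,1/2,0)$. Both scores are integrable, since $w$ and $1/e_t$ are bounded by (A3) and $\E[S|m_t|]\le\E|Y(t)|$ by \eqref{eqn:ind}.

For Corollary~\ref{cor:weak}, note that Section~\ref{sec:pf} uses (A1) only through (B1). It uses (A2) and (A4) only to obtain \eqref{eqn:ind}, which is (B2), and it uses (A3) only through the positivity in (B3).

For Corollary~\ref{cor:rate}, write
$$
b_t=\frac{e_t(\widetilde\pi_A-\pi_A)+\pi_A(e_t-\widetilde e_t)}{\widetilde e_t},
$$
so that $|b_t|\le c^{-1}(|\widetilde\pi_A-\pi_A|+|\widetilde e-e|)$. By \eqref{eqn:bias} and the Cauchy--Schwarz inequality, the absolute bias is at most $\|b_1\|\|r_1\|+\|b_0\|\|r_0\|$. The triangle inequality gives the stated bound. \qed

\end{document}
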